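# Null controllability of linear thermo-poroelasticity by a localized fluid source, and the Pompeiu problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a fluid source in an arbitrarily small open set can, without any heat source, bring a quasi-static thermo-poroelastic body to rest in finite time. The body is a smooth bounded domain in two or three dimensions, with constant coefficients, isotropic elasticity and a coercive effective mass. If the coupling constant $\gamma=s_{p\theta}+\alpha_p\alpha_\theta/(\lambda+2\mu)$ is nonzero, we prove that this is possible in every positive time, for anisotropic permeability and conductivity and for mixed boundary conditions. At $\gamma=0$ the Kalman rank condition fails. We treat this case for clamped bodies with connected boundary, scalar conductivity and positive definite storage. If part of the boundary is isothermal, controllability persists and its cost stays bounded as $\gamma\to0$. If the whole boundary is thermally insulated, the same holds if and only if the domain has the Pompeiu property; here a possibly empty class of domains bounded by Weingarten tori is excluded.

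*Keywords.* Thermo-poroelasticity; null controllability; fluid source control; Carleman estimates; Pompeiu problem.

*MSC.* 93B05, 93B07, 74F10, 35N25.

## 1. Introduction

A geothermal reservoir is operated by injecting and withdrawing fluid in a small part of the rock, while its deformation, pore pressure and temperature evolve everywhere. Optimal control of poroelasticity was analyzed by Bociu and Strikwerda [6] and discretized in [14, 19]. Lee [18] added the temperature, with both a fluid source and a heat source distributed over the whole body, and named control by fluid injection as a motivation.

An optimal control exists whether or not the target can be approached, so these results do not say what injection can achieve. This paper asks whether a localized fluid source alone steers all three fields exactly.

### 1.1. The controlled thermo-poroelastic model

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded connected $C^\infty$ domain, and let $\omega\subset\Omega$ be nonempty and open. We consider the equations of [18] with no heat source:

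$$
\begin{aligned}
-\operatorname{div}\big(2\mu\epsilon(\boldsymbol u)+\lambda\operatorname{div}\boldsymbol u\,\mathbb I\big)+\alpha_p\nabla p+\alpha_\theta\nabla\theta&=0,\\
s_{pp}\dot p+s_{p\theta}\dot\theta+\alpha_p\operatorname{div}\dot{\boldsymbol u}-\operatorname{div}(\kappa_p\nabla p)&=-1_\omega m_p,\\
s_{p\theta}\dot p+s_{\theta\theta}\dot\theta+\alpha_\theta\operatorname{div}\dot{\boldsymbol u}-\operatorname{div}(\kappa_\theta\nabla\theta)&=0 .
\end{aligned}\tag{1.1}
$$

All coefficients are constant, with $\mu,\lambda,\alpha_p,\alpha_\theta>0$. The tensors $\kappa_p,\kappa_\theta$ are symmetric positive definite. The storage matrix $\boldsymbol S=\begin{pmatrix}s_{pp}&s_{p\theta}\\ s_{p\theta}&s_{\theta\theta}\end{pmatrix}$ is positive semidefinite. The control $m_p$ is unconstrained.

The fields $\boldsymbol u,p,\theta$ vanish on measurable sets $\Gamma_d,\Gamma_p,\Gamma_\theta\subset\partial\Omega$. On the respective complements, the total traction, the fluid flux and the heat flux vanish. We assume $|\Gamma_d|,|\Gamma_p|>0$, and either $|\Gamma_\theta|>0$ or $\Gamma_\theta=\emptyset$. The corresponding subspaces of $H^1$ are $\boldsymbol V,Q,\Psi$.

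Following [18], for $y=(p,\theta)\in H:=L^2(\Omega)^2$ and $c=(\alpha_p,\alpha_\theta)^\top$, define $\boldsymbol u_y\in\boldsymbol V$ by

$$
2\mu(\epsilon(\boldsymbol u_y),\epsilon(\boldsymbol v))+\lambda(\operatorname{div}\boldsymbol u_y,\operatorname{div}\boldsymbol v)=(c\cdot y,\operatorname{div}\boldsymbol v)\qquad\forall\boldsymbol v\in\boldsymbol V .\tag{1.2}
$$

The effective mass $My:=\boldsymbol Sy+c\operatorname{div}\boldsymbol u_y$ is bounded and symmetric on $H$. **We assume throughout that $M$ is coercive.** This holds if $\boldsymbol S>0$. By [18, Lemma 2.1], it also holds if $\operatorname{div}\boldsymbol V=L^2(\Omega)$ and the effective storage condition $\alpha_\theta^2s_{pp}-2\alpha_p\alpha_\theta s_{p\theta}+\alpha_p^2s_{\theta\theta}>0$ is satisfied.

Since $\boldsymbol u=\boldsymbol u_y$, the state of (1.1) is $y$. The *rest state* of $y_0\in H$ is $y_*=0$ if $|\Gamma_\theta|>0$. If $\Gamma_\theta=\emptyset$, then $(My,(0,1))$ is conserved, and $y_*$ is the constant state $(0,\bar\theta)$ with the same value of this quantity as $y_0$. The control cost is

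$$
\mathcal K(T):=\sup_{\|y_0\|\le1}\ \inf\big\{\|m_p\|_{L^2((0,T)\times\omega)}:\ y(0)=y_0,\ y(T)=y_*\big\}\in[0,\infty].
$$

We define $s_1,s_2>0$ and $\gamma$ by

$$
\boldsymbol S+\frac{cc^\top}{\lambda+2\mu}=\begin{pmatrix}s_1&\gamma\\ \gamma&s_2\end{pmatrix}.
$$

For plane waves this matrix is the effective mass, and the Kalman rank condition (compare [1]) is $\gamma\ne0$. When $\gamma=0$, the fluid source has no effect on the temperature of an unbounded medium. We study this case under the following assumption.

**(C)** $\partial\Omega$ is connected, $\Gamma_d=\partial\Omega$, $\kappa_\theta=\kappa\mathbb I$, and $\boldsymbol S>0$.

A domain has the *Pompeiu property* if no nonzero continuous function on $\mathbb R^d$ has zero integral over every congruent copy of it. For smooth domains with connected boundary, the property fails exactly when there is a *Schiffer eigenfunction* [7, 26, 4], that is, a nonzero solution of

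$$
-\Delta\vartheta=k^2\vartheta\ \text{ in }\Omega,\qquad \partial_n\vartheta=0\ \text{ and }\ \vartheta=\text{const on }\partial\Omega,\qquad k>0 .\tag{1.3}
$$

Let $\mathcal Z\subset L^2(\Omega)$ be the closed span of these functions. Noncircular ellipses have the Pompeiu property [7], as do domains whose connected boundary is not real analytic [27]. Balls do not, and nonspherical counterexamples were found recently; see [13] and its references.

We call $\Omega$ *exceptional* if $d=3$ and the principal curvatures of $\partial\Omega$, taken positive on balls, satisfy

$$
(1-\ell\varkappa_1)(1-\ell\varkappa_2)\equiv-1\quad\text{for some constant }\ell>0 .
$$

Such a surface has no umbilic point, so it is a torus if it is connected. We do not know whether exceptional domains exist.

### 1.2. Primary contributions

Lebeau and Zuazua [16] proved null controllability for a dynamic thermoelastic system, and Bellassoued and Riahi [3] obtained Carleman estimates for a dynamic Biot model. Overdetermined eigenvalue problems are known to obstruct decay in thermoelasticity [17] and in fluid–structure interaction [2]. The closest nonlocal parabolic model is the Stokes system [8, 9]. We know of no published controllability result for (1.1).

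We prove three theorems about the estimate

$$
\mathcal K(T)\le C\exp(C/T^3)\qquad\text{for all }T>0 .\tag{1.4}
$$

1. If $\gamma\ne0$, then (1.4) holds in the full setting of Section 1.1 (Theorem 4.4). This includes the degenerate case $s_{pp}=0$ whenever $M$ is coercive.
2. Under (C) with $|\Gamma_\theta|>0$, no rank condition is needed. Estimate (1.4) holds for every $\gamma$, and $C$ stays bounded as $\gamma$ passes through zero (Theorem 4.5).
3. Under (C) with $\Gamma_\theta=\emptyset$ and $\Omega$ not exceptional, the same conclusion holds if and only if $\Omega$ has the Pompeiu property. Otherwise the cost grows at least like $1/|\gamma|$, and we identify exactly which states can be brought to rest at $\gamma=0$ (Theorem 4.6).

At $\gamma=0$ the fluid reaches the temperature only through a harmonic part of the dilatation, which the boundary creates. This harmonic function is classical in poroelasticity [24], and removing it with the Laplacian follows [9].

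We first show that the pressure determines a narrow wave packet with polynomial loss. Wave packet tests come from [23], and the tolerance of parabolic control to such losses from [10]. We then localize the observation by applying a stationary Carleman estimate to all time derivatives at once. The last step is the Lebeau–Robbiano iteration [15] in Miller's form [21]. For an abstract description of null controllable states with finitely many obstructions, see [22].

### 1.3. Organization of the paper

Section 2 determines the eigenfunctions with zero pressure. Section 3 proves the wave packet estimate. Section 4 localizes the observation and proves the three theorems. Section 5 lists what remains open.

## 2. Invisible modes

### 2.1. Notations

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$. The norm of $H^m(\Omega)$ is $\|\cdot\|_m$, and that of the dual of $H^1(\Omega)$ is $\|\cdot\|_*$. The pressure component of $y$ is $[y]_p$. Constants are uniform when $\boldsymbol S$ ranges over a compact set on which $M$ is coercive, the other data being fixed.

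Let $L_p=-\operatorname{div}\kappa_p\nabla$ and $L_\theta=-\operatorname{div}\kappa_\theta\nabla$ be the self-adjoint operators with form domains $Q$ and $\Psi$. Put $A=\operatorname{diag}(L_p,L_\theta)$. Then (1.1) reads

$$
M\dot y+Ay=-(1_\omega m_p,0).
$$

The operator $\mathcal A=M^{-1}A$ is nonnegative and self-adjoint for the norm $\|y\|_M^2=(My,y)$, and it has compact resolvent. The rest state is the $M$-orthogonal projection of $y_0$ onto $\ker\mathcal A$.

Let $E_K$ be the span of the eigenfunctions with eigenvalue at most $K^2$. Let $\mathcal N$ be the closed span of the eigenfunctions with $p\equiv0$, and let $H_0$ be its $M$-orthogonal complement. Both spaces reduce $\mathcal A$, and $\ker\mathcal A\subset\mathcal N$.

Let $\delta$ be the signed distance to $\partial\Omega$, positive inside. Put $\nu=\nabla\delta$ near $\partial\Omega$, and $\Omega_\rho=\{\delta>\rho\}$. One-dimensional estimates along the normals give, for small $\rho$,

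$$
\|f\|_{L^2(\Omega\setminus\Omega_\rho)}^2\le C\rho\|f\|\,\|f\|_1,\tag{2.1}
$$

$$
\|f\|\le C_N\big(\|f\|_{L^2(\Omega_\rho)}+\rho^N\|f\|_N\big).\tag{2.2}
$$

We also use Rellich's identity. If $\vartheta-b\in H_0^2(\Omega)$ with $b\in\mathbb R$, and $f=(\Delta+k^2)\vartheta$, then

$$
d\,|\Omega|\,k^2b^2=2k^2\|\vartheta\|^2+\big(f,\,2x\cdot\nabla\vartheta+(d-2)\vartheta\big).\tag{2.3}
$$

### 2.2. Structure of the effective mass

For $y\in H$ put $h_y:=\operatorname{div}\boldsymbol u_y-c\cdot y/(\lambda+2\mu)$. Clearly $\|h_y\|\le C\|y\|$.

**Lemma 2.1.** *The function $h_y$ is harmonic. If $y=(p,\theta)\in D(\mathcal A)$ and $\mathcal Ay=z=(q,\psi)$, then*

$$
L_pp=s_1q+\gamma\psi+\alpha_ph_z,\qquad L_\theta\theta=\gamma q+s_2\psi+\alpha_\theta h_z.\tag{2.4}
$$

*For $K\ge1$, $y\in E_K$ and $0<\rho\le1/K$,*

$$
\|y\|_{H^m(\Omega_\rho)}\le C_m\rho^{-m}\|y\|.\tag{2.5}
$$

*Proof.* The divergence of the elasticity equation is $(\lambda+2\mu)\Delta h_y=0$. Equation (2.4) is the identity $Ay=Mz$.

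Estimate (2.5) holds for $m=0,1$ because $\|y\|_1\le CK\|y\|$. Interior elliptic regularity gives

$$
\|y\|_{H^{m+2}(\Omega_\rho)}\le C\sum_{i\le m}\rho^{i-m}\|Ay\|_{H^i(\Omega_{\rho/2})}+C\rho^{-m-2}\|y\|.
$$

Here $z\in E_K$ and $\|z\|\le C\rho^{-2}\|y\|$. By harmonicity, $\|h_z\|_{H^i(\Omega_{\rho/2})}\le C\rho^{-i}\|z\|$. Thus (2.5) follows from (2.4) by induction. ∎

The next lemma relates the Laplacian to the anisotropic thermal boundary condition. Near $\partial\Omega$ put

$$
\beta=\nu\cdot\kappa_\theta\nu,\qquad \boldsymbol B=\beta\mathbb I+\nu(\kappa_\theta\nu)^\top-(\kappa_\theta\nu)\nu^\top ,
$$

so that $\boldsymbol B^\top\nu=\kappa_\theta\nu$. Extend $\beta>0$ and the antisymmetric part of $\boldsymbol B$ smoothly to $\overline\Omega$. Then $\operatorname{div}(\boldsymbol B\nabla\theta)=\beta\Delta\theta+\boldsymbol b\cdot\nabla\theta$ for a smooth field $\boldsymbol b$.

**Lemma 2.2.** *Let $\theta\in D(L_\theta)$. For small $\rho$,*

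$$
\|\nabla\theta\|^2\le C\Big(\|\theta\|^2+\|\Delta\theta\|_{L^2(\Omega_\rho)}\|\theta\|+\|L_\theta\theta\|\,\|\theta\|_{L^2(\Omega\setminus\Omega_{2\rho})}\Big).\tag{2.6}
$$

*If $\theta$ is harmonic, it is constant.*

*Proof.* Let $\chi=\chi(\delta)$ take values in $[0,1]$, vanish for $\delta\le\rho$, and equal $1$ for $\delta\ge2\rho$. For $\psi\in\Psi$, test $L_\theta\theta$ with $(1-\chi)\psi$ and $-\operatorname{div}(\boldsymbol B\nabla\theta)$ with $\chi\psi$, and add. The terms containing $\nabla\chi$ cancel because $(\boldsymbol B^\top-\kappa_\theta)\nabla\chi=0$. Hence

$$
\big((\chi\boldsymbol B+(1-\chi)\kappa_\theta)\nabla\theta,\nabla\psi\big)+(\chi\boldsymbol b\cdot\nabla\theta,\psi)=\big((1-\chi)L_\theta\theta-\chi\beta\Delta\theta,\psi\big).
$$

Taking $\psi=\theta$ proves (2.6).

If $\theta$ is harmonic, letting $\rho\to0$ gives $(\boldsymbol B\nabla\theta,\nabla\psi)+(\boldsymbol b\cdot\nabla\theta,\psi)=0$ for all $\psi\in\Psi$. Suppose that $\theta$ is not constant. After a change of sign, $\bar t:=\sup\theta\in(0,\infty]$. For $0<t<\bar t$, take $\psi=(\theta-t)^+\ne0$. Using $H^1\subset L^4$, we obtain

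$$
\|\psi\|_1\le C\|\psi\|\le C|\{\theta>t\}|^{1/4}\|\psi\|_1 .
$$

By the strong maximum principle, $|\{\theta>t\}|\to0$ as $t\uparrow\bar t$. This is a contradiction. ∎

Let $G$ be the inverse of the Dirichlet Laplacian $-\Delta$. In a clamped body, $h$ and the pressure control the Cauchy data of the temperature.

**Lemma 2.3.** *Assume (C). Let $y=(p,\theta)\in D(\mathcal A)$, $z=\mathcal Ay=(q,\psi)$ and $\theta_D=G(-\Delta\theta)$. Then $\theta=\theta_D+b+e$, where $e$ is harmonic, $b$ is a constant with $|b|\le C\|\theta\|_1$, and*

$$
\|e\|_1+\|\partial_n\theta_D\|_{H^{-1/2}(\partial\Omega)}\le C\big(\|q\|_*+\|h_z\|_*\big).\tag{2.7}
$$

*If $|\Gamma_\theta|>0$, one can take $b=0$.*

*Proof.* Let $g\in H^1(\Omega)$ be harmonic. Solve $-\Delta\boldsymbol w_1=\nabla g$, with $\operatorname{div}\boldsymbol w_1$ and the tangential part of $\boldsymbol w_1$ vanishing on $\partial\Omega$. This is the self-adjoint elliptic problem for the Hodge Laplacian with relative boundary conditions [25, Ch. 5, §9]. Its kernel consists of gradients of harmonic functions that are locally constant on $\partial\Omega$, so it is trivial here. Thus $\|\boldsymbol w_1\|_2\le C\|g\|_1$. The function $\operatorname{div}\boldsymbol w_1\in H_0^1$ is harmonic, hence zero.

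Choose $\phi\in H^3\cap H^1_0$ with $\partial_n\phi=-\boldsymbol w_1\cdot n$ and $\|\phi\|_3\le C\|\boldsymbol w_1\|_2$. Then $\boldsymbol w=\boldsymbol w_1+\nabla\phi$ lies in $H^2\cap H_0^1$ and satisfies $\nabla\operatorname{div}\boldsymbol w-\Delta\boldsymbol w=\nabla g$.

For $\boldsymbol V=H_0^1$, equation (1.2) is equivalent to

$$
\mu\big[(\nabla\boldsymbol u_z,\nabla\boldsymbol v)-(\operatorname{div}\boldsymbol u_z,\operatorname{div}\boldsymbol v)\big]=-(\lambda+2\mu)(h_z,\operatorname{div}\boldsymbol v).
$$

Taking $\boldsymbol v=\boldsymbol w$ gives $\mu(\operatorname{div}\boldsymbol u_z,g)=(\lambda+2\mu)(h_z,\operatorname{div}\boldsymbol w)$. Therefore $|(\alpha_pq+\alpha_\theta\psi,g)|\le C\|h_z\|_*\|g\|_1$. With (2.4), this yields

$$
|(\Delta\theta,g)|\le C\big(\|q\|_*+\|h_z\|_*\big)\|g\|_1 .\tag{2.8}
$$

Green's formula gives $\int_{\partial\Omega}g\,\partial_n\theta_D=(\Delta\theta,g)$. This proves the bound for $\partial_n\theta_D$.

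The function $\theta-\theta_D\in\Psi$ is the harmonic extension of the trace of $\theta$. Let $b$ be its mean if $\Gamma_\theta=\emptyset$, and let $b=0$ otherwise. In both cases $e=\theta-\theta_D-b$ lies in $\Psi$ and satisfies Poincaré's inequality. Moreover $\|\nabla e\|^2=(\nabla\theta,\nabla e)=-(\Delta\theta,e)$. Now apply (2.8) with $g=e$. ∎

### 2.3. Eigenfunctions with zero pressure

**Lemma 2.4.** *If $\gamma\ne0$, or if (C) holds and $|\Gamma_\theta|>0$, then $\mathcal N=\ker\mathcal A$. If (C) holds, $\Gamma_\theta=\emptyset$ and $\gamma=0$, then $\mathcal N=\ker\mathcal A\oplus(\{0\}\times\mathcal Z)$.*

*Proof.* Let $y=(0,\theta)$ be an eigenfunction with eigenvalue $\sigma>0$. By (2.4), $\gamma\theta+\alpha_ph_y=0$. If $\gamma\ne0$, then $\theta$ is harmonic, hence constant by Lemma 2.2. This contradicts $\sigma>0$.

If $\gamma=0$ and (C) holds, then $h_y=0$ and $-\kappa\Delta\theta=\sigma s_2\theta$. Lemma 2.3 gives $\theta-b\in H_0^2$, so $\theta$ solves (1.3). By (2.3) we have $b\ne0$, which is impossible if $|\Gamma_\theta|>0$.

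Conversely, assume (C) and $\Gamma_\theta=\emptyset$. Let $\vartheta$ solve (1.3), and put $z=(0,\vartheta)$. The field $-\alpha_\theta\nabla\vartheta/((\lambda+2\mu)k^2)$ vanishes on $\partial\Omega$ and solves (1.2). So it equals $\boldsymbol u_z$, and $h_z=0$. For any $\gamma$ we obtain

$$
Mz=(\gamma\vartheta,s_2\vartheta),\qquad Az=(0,\kappa k^2\vartheta).\tag{2.9}
$$

Thus $z$ is an eigenfunction when $\gamma=0$. ∎

## 3. Wave packet estimates

### 3.1. Approximate Schiffer eigenfunctions

Rigidity of domains with infinitely many exact Schiffer eigenvalues goes back to Berenstein [4] and Berenstein and Yang [5]. We need a version for approximate solutions. Rays normal to the boundary play a similar role in [17].

We use the following standard facts about semiclassical measures of $L^2$-bounded sequences at scale $1/k$; see [12] and [28, Ch. 5].

- If $(\Delta+k^2)v=o(k)$ in $L^2(U)$, the measure of $v$ is invariant over $U$ under the flow $(x,\xi)\mapsto(x+t\xi,\xi)$.
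- The measure of $ae^{ik\phi}$ is $|a|^2dx$, placed on $\xi=\nabla\phi$.
- The measure of a sum is the sum of the measures when these are mutually singular.

**Lemma 3.1.** *Let $\partial\Omega$ be connected. Suppose that, along a sequence $k\to\infty$, there are real functions $\vartheta$ and constants $b$ with*

$$
\vartheta-b\in H_0^2(\Omega),\qquad\|\vartheta\|=1,\qquad\|(\Delta+k^2)\vartheta\|=o(k).
$$

*Then $b^2\to b_0^2:=2/(d|\Omega|)$, and $\Omega$ is a ball or is exceptional.*

*Proof.* Since $\|\nabla\vartheta\|=O(k)$, the first claim follows from (2.3). Passing to a subsequence, let $\mathfrak m$ be the semiclassical measure of $1_\Omega\vartheta$ on $\mathbb R^d\times\mathbb R^d$. It is supported over $\overline\Omega$.

**The measure near the boundary.** Let $U=\{|\delta|<\varepsilon\}$ be a thin collar, and let $W=-d\nu$ be the shape operator. For $x\in\partial\Omega$ put $a(x+t\nu)=\det(\mathbb I-tW(x))^{-1/2}$. Then $a^2dx=dS\,dt$ and $2\nu\cdot\nabla a+a\Delta\delta=0$. The function

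$$
v=b\big(a\cos k\delta-k^{-1}(\nu\cdot\nabla a)\sin k\delta\big)
$$

has the same Cauchy data as $\vartheta$, and $(\Delta+k^2)v=O(1)$. Hence $r=1_\Omega(\vartheta-v)$ lies in $H^2(U)$ and satisfies $(\Delta+k^2)r=o(k)$.

The measure of $r$ is therefore invariant over $U$, and it vanishes outside $\overline\Omega$. Every point $(x,\pm\nu(x))$ over $U$ flows out of $\overline\Omega$ within $U$, forward or backward. So no such point lies in its support. The measure of $1_\Omega v$ is

$$
\tfrac14b_0^2\,dS\,dt\quad\text{on each of the sets }\{(x+t\nu(x),\pm\nu(x)):x\in\partial\Omega,\ 0<t<\varepsilon\}.\tag{3.1}
$$

It follows that $\mathfrak m$ equals (3.1) on these two sets. It also follows that $\mathfrak m$ is invariant off the compact set $\Sigma=\{(x,\pm\nu(x)):x\in\partial\Omega\}$.

**Normal chords.** For $x\in\partial\Omega$, the ray $(x+t\nu(x),\nu(x))$ lies in $\operatorname{supp}\mathfrak m$ for small $t>0$. It stays there, hence over $\overline\Omega$, until it first meets $\Sigma$. As $\Omega$ is bounded, this happens at a finite time $\ell(x)\ge\varepsilon$. The ray arrives from inside, so $\iota(x)=x+\ell(x)\nu(x)$ satisfies $\nu(\iota(x))=-\nu(x)$.

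The function $\ell$ is lower semicontinuous because $\Sigma$ is closed. It is upper semicontinuous because the ray leaves $\overline\Omega$ immediately after time $\ell(x)$. By transversality, $\ell$ is smooth. Differentiating $\iota$ and taking the product with $\nu(x)$ gives $d\ell=0$. Thus $\ell$ is constant and $\iota$ is a smooth involution of $\partial\Omega$.

Let $F\subset\partial\Omega$ be a Borel set. The flow for time $\ell-\varepsilon$ carries

$$
\{(x+t\nu,\nu):x\in F,\ \tfrac\varepsilon3<t<\tfrac{2\varepsilon}3\}\quad\text{onto}\quad\{(x+t\nu,-\nu):x\in\iota F,\ \tfrac\varepsilon3<t<\tfrac{2\varepsilon}3\}
$$

without meeting $\Sigma$. By (3.1), $|F|=|\iota F|$. Hence $\det(\mathbb I-\ell W)$ is identically $1$ or identically $-1$.

**Geometry.** If $d=2$, the curvature is constant, so $\Omega$ is a disc. If $d=3$, the value $-1$ means that $\Omega$ is exceptional.

For the value $1$, the factors $1-\ell\varkappa_i$ have a common constant sign. At a point where both curvatures are positive, the factors cannot both be positive, since their product would be less than $1$. So $\varkappa_i>1/\ell$ everywhere, $\Omega$ is convex, and $1/\varkappa_1+1/\varkappa_2=\ell$. The support function $\mathsf h$ then solves $(\Delta_{S^2}+2)\mathsf h=\ell$. Thus $\mathsf h-\ell/2$ is linear and $\Omega$ is a ball. ∎

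### 3.2. Observation of wave packets by the pressure

From now on $\boldsymbol S$ ranges over a compact set $\mathcal S$, and we are in one of three cases.

- **(I)** $\mathcal S$ is a single matrix with $\gamma\ne0$.
- **(II)** (C) holds for all $\boldsymbol S\in\mathcal S$. Either $|\Gamma_\theta|>0$, or $\Gamma_\theta=\emptyset$, $\mathcal Z=\{0\}$ and $\Omega$ is not exceptional.
- **(III)** (C) holds, $\mathcal S$ is a single matrix with $\gamma=0$, $\Gamma_\theta=\emptyset$, and $\Omega$ is not exceptional.

By Lemma 2.4, $\mathcal N$ does not depend on $\boldsymbol S\in\mathcal S$.

**Lemma 3.2.** *There is an integer $n\ge1$, independent of $\boldsymbol S\in\mathcal S$, with the following property. Let $k\ge0$, and let $y\in H_0$ be a combination of eigenfunctions whose eigenvalues satisfy $|\sqrt\sigma-k|\le1/n$. Then*

$$
\|y\|\le(2+k)^n\sum_{j=0}^n\big\|[\mathcal A^jy]_p\big\|_{L^2(\Omega_\rho)},\qquad\rho=n^{-1}(2+k)^{-7/5}.\tag{3.2}
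$$

*Proof.* Suppose that (3.2) fails for every $n$, with data $\boldsymbol S_n,k_n,y_n$ and $\|y_n\|=1$.

If a subsequence of $k_n$ is bounded, then $y_n$ is bounded in $H^1$ along it, and $(\mathcal A-k_n^2)y_n\to0$. A further subsequence converges in $H$ to an eigenfunction for a limit matrix in $\mathcal S$. This eigenfunction has norm one and zero pressure, and it lies in $H_0$. That is impossible. So $k=k_n\to\infty$, and we drop the index $n$.

Call a quantity *negligible*, written $\mathrm{negl}$, if it is $O(k^{-N})$ for every $N$. Reset $\rho=k^{-7/5}$, which only shrinks $\Omega_\rho$. Put

$$
y^j=(p^j,\theta^j)=k^{-2j}\mathcal A^jy,\qquad h^j=h_{y^j}.
$$

For each fixed $j$,

$$
\|y^j-y\|=o(1/k),\qquad\|y^j\|_1\le Ck,\qquad\|Ay^j\|\le Ck^2.\tag{3.3}
$$

Each $p^j$ is negligible in $L^2(\Omega_\rho)$. By (2.5) and interpolation on the uniformly smooth domains $\Omega_\rho$, it is negligible in every $H^m(\Omega_\rho)$. The first equation of (2.4) now shows that

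$$
\gamma\theta^j+\alpha_ph^j\ \text{ is negligible in every }H^m(\Omega_\rho),\qquad j\ge1.\tag{3.4}
$$

**Step 1: $\gamma$ is negligible.** Otherwise $|\gamma|\ge k^{-N}$ along a subsequence, for some $N$. Applying $\Delta$ to (3.4) shows that $\Delta\theta^1$ is negligible in $L^2(\Omega_\rho)$.

By (2.1), $\|y^1\|_{L^2(\Omega\setminus\Omega_{2\rho})}\le C(k\rho)^{1/2}\to0$. So (2.6) gives $\|\nabla\theta^1\|^2=o(k^2)$. Also $\|p^1\|\to0$, whence $(L_pp^1,p^1)=o(k^2)$. These bounds contradict $(Ay^1,y^1)\ge(k-1)^2\|y^1\|_M^2$.

This settles case (I). In the other cases (C) holds, and (3.4) shows that $h^j$ is negligible in $L^2(\Omega_\rho)$ for $j\ge1$.

**Step 2: $Y_j:=\|p^j\|+\|h^j\|$ is negligible for $j\ge1$.** With mixed boundary conditions, $y$ need not be smooth up to the boundary. We therefore use the functionals

$$
|f|_N:=\inf_{f'\in H^N(\Omega)}\big(\|f-f'\|+\rho^N\|f'\|_N\big).
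$$

They satisfy

$$
\begin{aligned}
|f|_N&\le C\rho^s\|f\|_s\quad(0\le s\le N),&\qquad \|f\|&\le C\big(\|f\|_{L^2(\Omega_\rho)}+|f|_N\big),\\
|Gf|_{N+2}&\le C\rho^2|f|_N,&\qquad |h_{(p,\theta)}|_N&\le C\big(|p|_N+|\theta|_N\big).
\end{aligned}\tag{3.5}
$$

The first bound follows by extension and Fourier truncation at frequency $1/\rho$. The second follows from (2.2). The third uses the first and the boundedness of $G:H^s\to H^{s+2}$. The fourth holds because $y\mapsto h_y$ is bounded on $L^2$ and on $H^N$, by regularity for the clamped Lamé system.

Put $\eta=k^2\rho^{3/2}=k^{-1/10}$, and note that $(k\rho)^2\le\eta$. By (2.4) and Step 1,

$$
\|\nabla p^j\|^2\le Ck^2Y_{j+1}\|p^j\|+\mathrm{negl}.
$$

By (2.2), $\|p^j\|\le C\rho\|\nabla p^j\|+\mathrm{negl}$. Together these give

$$
\|p^j\|\le C\eta Y_{j+1}+\mathrm{negl}.\tag{3.6}
$$

Write $\theta^j=G(-\Delta\theta^j)+b^j+e^j$ as in Lemma 2.3, with $|b^j|\le Ck$. By (2.1), $\|f\|_*\le\|f\|_{L^2(\Omega_\rho)}+C\rho^{1/2}\|f\|$. So (2.7) gives

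$$
\|e^j\|_1\le Ck^2\rho^{1/2}Y_{j+1}+\mathrm{negl}.
$$

By (2.4), $|\Delta\theta^j|_N\le Ck^2(|\theta^{j+1}|_N+Y_{j+1})$. Applying (3.5) to the three parts of $\theta^j$, we obtain

$$
|\theta^j|_{N+2}\le C\eta\big(|\theta^{j+1}|_N+Y_{j+1}\big)+C\rho^{N+1}+\mathrm{negl}.\tag{3.7}
$$

The second and fourth bounds in (3.5) give

$$
\|h^j\|\le C\big(\|p^j\|+|\theta^j|_{N+2}\big)+\mathrm{negl}.\tag{3.8}
$$

Set $X_{j,N}=Y_j+|\theta^j|_N$. Then $X_{j,0}=O(1)$, and (3.6)–(3.8) give

$$
X_{j,N+2}\le C\eta X_{j+1,N}+C\rho^{N+1}+\mathrm{negl}.
$$

By induction on $m$, $X_{j,2m}=O(\eta^m)$ for all $j\ge1$. This proves Step 2.

**Step 3: an approximate Schiffer eigenfunction.** By Step 2 and (2.7), $e^1$ is negligible in $H^1$. The function $\vartheta=\theta^1-e^1$ equals $b^1$ on $\partial\Omega$, and $\partial_n\vartheta$ is negligible in $H^{-1/2}(\partial\Omega)$.

By (2.4) and (3.3), $\|\Delta\theta^1\|_1\le Ck^3$, so $\|\vartheta\|_3\le Ck^3$. Interpolation shows that $\partial_n\vartheta$ is negligible in $H^{1/2}(\partial\Omega)$. After subtracting a negligible function in $H^2\cap H^1_0$, we may assume that $\vartheta-b^1\in H_0^2$.

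Now $\|\vartheta\|\to1$. By (2.4) and (3.3),

$$
-\kappa\Delta\vartheta=k^2s_2\theta^2+\mathrm{negl}=k^2s_2\vartheta+o(k)\quad\text{in }L^2(\Omega).\tag{3.9}
$$

Lemma 3.1 applies with frequency $k\sqrt{s_2/\kappa}$. It gives $|b^1|\to b_0>0$, so $\Gamma_\theta=\emptyset$. Since $\Omega$ is then not exceptional, it is a ball.

In a ball, every nonconstant radial Neumann eigenfunction lies in $\mathcal Z$. This excludes case (II). In case (III), $y^1\in H_0$ and (2.9) give $\theta^1\perp\mathcal Z$. Hence the spherical means of $\theta^1$ do not depend on the radius, and

$$
b^1=|\Omega|^{-1}\int_\Omega\vartheta+\mathrm{negl}.
$$

Integrating (3.9) shows that this tends to zero, a contradiction. ∎

## 4. Controllability analysis

### 4.1. Propagation of smallness for the pressure

We may assume that $\omega$ is a ball with closure in $\Omega$. We use the global elliptic Carleman estimate [11, Ch. I], [20, Ch. 3]. There is a function $\varphi\in C^2(\overline\Omega)$ with $c_0\delta\le\varphi\le C_0\delta$, $c_0>0$, such that

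$$
\tau^3\|e^{\tau\varphi}v\|^2\le C\|e^{\tau\varphi}Lv\|^2+C\tau^3\|e^{\tau\varphi}v\|_{L^2(\omega)}^2\tag{4.1}
$$

for $v\in C_c^\infty(\Omega)$, $\tau\ge\tau_0$ and $L\in\{\Delta,L_p,L_\theta\}$. One takes $\varphi=e^{s\phi}-1$, where $\phi>0$ in $\Omega$, $\phi=0$ on $\partial\Omega$, and $\nabla\phi\ne0$ on $\overline\Omega\setminus\omega$. Any sufficiently large $s$ serves all three operators.

For $y\in E_K$ put

$$
J=K^{3/2},\qquad(p_j,\theta_j)=(2K^2)^{-j}\mathcal A^jy,\qquad\mathcal O(y)=\sup_{j\ge0}\|p_j\|_{L^2(\omega)}.
$$

Note that $\|(p_j,\theta_j)\|\le C2^{-j}\|y\|$.

**Lemma 4.1.** *For large $K$, $0<\rho\le1/K$ and $y\in E_K$,*

$$
\|[y]_p\|_{L^2(\Omega_\rho)}\le C\rho^{-5}e^{-c_0J\rho/2}\|y\|+e^{CJ}\|y\|^{1/2}\mathcal O(y)^{1/2}.
$$

*Proof.* Put $r_j=K^{-2}\Delta p_j$ and $w_j=\gamma K^{-2}\Delta\theta_{j+1}$. Applying $\Delta$ to (2.4) removes the harmonic terms and gives

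$$
\Delta p_j=K^2r_j,\qquad L_pr_j=2K^2(s_1r_{j+1}+w_j),\qquad L_\theta w_j=2K^2(\gamma^2r_{j+2}+s_2w_{j+1})\tag{4.2}
$$

in $\Omega$. The first two equations express $W_j=(p_j,r_j,w_j)$ through $p_j$ and $p_{j+1}$, with no division by $\gamma$. By interpolation and (2.5),

$$
\sum_j\|W_j\|_{L^2(\omega)}^2\le C\sum_j\|p_j\|_{L^2(\omega)}\|p_j\|_{H^8(\omega)}\le CK^8\|y\|\,\mathcal O(y).
$$

Let $\rho'=c_0\rho/(4C_0)$. Take a cutoff $\chi$ at scale $\rho'$, supported in $\Omega_{\rho'}$ and equal to $1$ on $\Omega_{2\rho'}$. Apply (4.1) with $\tau=J$ to the three components of $\chi W_j$, using the operators in (4.2).

The commutators with $\chi$ are supported where $\varphi\le c_0\rho/2$. By (2.5), their norms are at most $C\rho^{-5}2^{-j}\|y\|$. Summing over $j$, we find that the finite quantity $X=\sum_j\|e^{J\varphi}\chi W_j\|^2$ satisfies

$$
J^3X\le CK^4X+C\rho^{-10}e^{c_0J\rho}\|y\|^2+e^{CJ}\|y\|\,\mathcal O(y).
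$$

Since $J^3=K^{9/2}$, the first term on the right is absorbed. Finally, $X\ge e^{2c_0J\rho}\|p_0\|^2_{L^2(\Omega_\rho)}$. ∎

### 4.2. Observability

**Lemma 4.2.** *In cases (I)–(III) there are $B$ and $K_0$ such that*

$$
\|y\|\le e^{BK^{3/2}}\big\|[e^{-t\mathcal A}y]_p\big\|_{L^2((0,K^{-1/2})\times\omega)}\qquad\text{for }y\in E_K\cap H_0,\ K\ge K_0 .
$$

*Proof.* Suppose that $\|y\|=1$ and that the last norm is at most $e^{-BJ}$, with $B\ge1$. We derive a contradiction for suitable $B$ and all large $K$.

**Time derivatives.** The $L^2(\omega)$-valued function $f(\zeta)=[e^{-\zeta K^{-1/2}\mathcal A}y]_p|_\omega$ is entire, and $\|f(\zeta)\|\le Ce^{J|\zeta|}$. On $[0,1]$ we have $\|f\|\le C$ and $\|f'\|\le CJ$. Also $\|f\|_{L^2(0,1)}\le K^{1/4}e^{-BJ}$. Hence $\sup_{[0,1]}\|f\|\le e^{-BJ/4}$ for large $K$.

The two-constants theorem in $\{|\zeta|<3\}\setminus[0,1]$ gives

$$
\sup_{|\zeta|=2}\|f(\zeta)\|\le Ce^{3J-\alpha BJ},
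$$

with an absolute constant $\alpha>0$. Fix $R\ge1$. Since $f^{(j)}(0)=(-2J)^jp_j|_\omega$, Cauchy's inequality gives

$$
\|p_j\|_{L^2(\omega)}\le CR^{RJ}e^{3J-\alpha BJ}\qquad\text{for }j\le RJ .
$$

For $j>RJ$ we have $\|p_j\|\le C2^{-RJ}$. Choosing $\alpha B\ge3+R\log(2R)$, we obtain

$$
\mathcal O(y)\le C2^{-RJ}.
$$

**Polynomial filters.** Let $P(\sigma)=\sum_ia_i(\sigma/2K^2)^i$ have degree at most $J$, with $|P|\le2$ on $[0,K^2]$. Bernstein's bound on the growth of polynomials gives $\sum_i|a_i|\le e^{CJ}$. Therefore $\mathcal O(P(\mathcal A)y)\le e^{CJ}\mathcal O(y)$.

Take $n$ from Lemma 3.2 and $\rho=n^{-1}(K+3)^{-7/5}$. Then $J\rho$ is of order $K^{1/10}$. The constants in Lemma 4.1 and in the last bound do not depend on $R$. So we can fix $R$, and hence $B$, such that

$$
\|[P(\mathcal A)y]_p\|_{L^2(\Omega_\rho)}\le C_NK^{-N}\quad\text{for every }N,\tag{4.3}
$$

uniformly in $P$.

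**Decomposition into wave packets.** Take an even $\psi\in C_c^\infty(-1,1)$ with $0\le\psi\le1$ and $\sum_{l\in\mathbb Z}\psi(s-l)=1$. Put

$$
\psi_0(s)=\psi(ns),\qquad\psi_l(s)=\psi(ns-l)+\psi(ns+l)\quad(l\ge1).
$$

Then $y$ is the sum of the packets $\psi_l(\sqrt{\mathcal A})y\in H_0$ with $0\le l\le nK+1$. Lemma 3.2 applies to each, with $k=l/n$.

By Jackson's theorem, $\psi_l$ is approximated on $[-K,K]$ by an even polynomial $P_l(s^2)$ of degree at most $J$ in $s$. The error is at most $C_m(K/J)^m=C_mK^{-m/2}$ for every $m$, uniformly in $l$.

For $j\le n$ and large $K$, estimate (4.3) applies to $P(\sigma)=(\sigma/K^2)^jP_l(\sigma)$. Hence

$$
\big\|[\mathcal A^j\psi_l(\sqrt{\mathcal A})y]_p\big\|_{L^2(\Omega_\rho)}\le C_NK^{2n-N}.
$$

Summing (3.2) over $l$ gives $1\le C_NK^{3n+1-N}$. For $N=3n+2$ and large $K$, this is false. ∎

Let $\Pi$ be the $M$-orthogonal projection onto $\mathcal N$.

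**Lemma 4.3.** *Every controlled solution satisfies $\Pi y(T)=e^{-T\mathcal A}\Pi y_0$. In cases (I)–(III), for every $T>0$ and $y_0\in H$ there is a control such that*

$$
y(T)=e^{-T\mathcal A}\Pi y_0,\qquad\|m_p\|_{L^2((0,T)\times\omega)}\le Ce^{C/T^3}\|y_0\|.
$$

*The constant $C$ is independent of $T$ and of $\boldsymbol S\in\mathcal S$.*

*Proof.* For $z(t)=e^{-t\mathcal A}z_0$,

$$
(My(T),z_0)-(My_0,z(T))=-\int_0^T\!\!\int_\omega m_p(t)\,[z(T-t)]_p\,dx\,dt.\tag{4.4}
$$

The right side vanishes for $z_0\in\mathcal N$, which proves the first claim. For the second it suffices to take $T\le1$, since a control can be extended by zero.

Let $z_0\in H_0$, and put $I=\|[z]_p\|_{L^2((0,T)\times\omega)}$. Take $K=(D/T)^2$ with $D\ge2$ and $D^2\ge K_0$. The part of $z(T/2)$ that is $M$-orthogonal to $E_K$ has $M$-norm at most $e^{-K^2T/2}\|z_0\|_M$. Apply Lemma 4.2 to the other part, noting that $K^{-1/2}\le T/2$. This gives

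$$
\|z(T)\|_M\le e^{C_1D^3/T^3}\big(I+e^{-D^4/(2T^3)}\|z_0\|_M\big),
$$

with $C_1$ independent of $D$ and $T$. Fix $D\ge30C_1$. With $a=C_1D^3$ and $w(t)=e^{-2a/t^3}$, we get

$$
w(T)\|z(T)\|_M-w(T/2)\|z(0)\|_M\le e^{-a/T^3}I .
$$

Apply this on each interval $(t_{l+1},t_l)$, where $t_l=2^{-l}T$:

$$
w(t_{l+1})\|z(t_l)\|_M-w(t_{l+2})\|z(t_{l+1})\|_M\le e^{-a/t_{l+1}^3}I .
$$

Summing over $l\ge0$ yields $\|z(T)\|_M\le Ce^{16a/T^3}I$.

Thus $[z(T-\cdot)]_p|_\omega\mapsto(My_0,z(T))$ is a well-defined functional on a subspace of $L^2((0,T)\times\omega)$. Its norm is at most $Ce^{16a/T^3}\|y_0\|$. Let $m_p$ represent it. By (4.4), $y(T)$ is then $M$-orthogonal to $H_0$, so $y(T)=\Pi y(T)$. ∎

### 4.3. Controllability by the fluid source

In the following theorems the assumptions of Section 1.1 are in force, and $\omega$ is any nonempty open subset of $\Omega$.

**Theorem 4.4.** *If $\gamma\ne0$, every initial state of (1.1) can be brought to rest in every time $T>0$, and $\mathcal K(T)\le Ce^{C/T^3}$.*

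*Proof.* This is case (I). By Lemma 2.4, $\mathcal N=\ker\mathcal A$, so $e^{-T\mathcal A}\Pi y_0=y_*$. Apply Lemma 4.3. ∎

**Theorem 4.5.** *Assume (C) and $|\Gamma_\theta|>0$. For every value of $\gamma$, including $\gamma=0$, every initial state can be steered to $(\boldsymbol u,p,\theta)=0$ in every time $T>0$. The bound $\mathcal K(T)\le Ce^{C/T^3}$ holds with a single constant $C$ on each compact set of positive definite storage matrices.*

*Proof.* This is case (II), and $\mathcal N=\{0\}$ by Lemma 2.4. Apply Lemma 4.3. ∎

**Theorem 4.6.** *Assume (C), $\Gamma_\theta=\emptyset$, and that $\Omega$ is not exceptional. The last condition holds if $d=2$ or if $\partial\Omega$ is not a torus. Let $\mathcal S$ be a compact set of positive definite storage matrices.*

*(a) If $\Omega$ has the Pompeiu property, then $\mathcal K(T)\le Ce^{C/T^3}$ for all $T>0$ and all $\boldsymbol S\in\mathcal S$, including those with $\gamma=0$.*

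*(b) If $\gamma=0$ and $T>0$, a state $(p_0,\theta_0)$ can be brought to rest at time $T$ if and only if $\theta_0\perp\mathcal Z$ in $L^2(\Omega)$. In particular, $\mathcal K(T)<\infty$ if and only if $\Omega$ has the Pompeiu property.*

*(c) If $\Omega$ does not have the Pompeiu property, then for each $T>0$ there is $c_T>0$ such that $\mathcal K(T)\ge c_T|\gamma|^{-1}-1$ for all $\boldsymbol S\in\mathcal S$ with $\gamma\ne0$.*

*Proof.* (a) Here $\mathcal Z=\{0\}$, so we are in case (II) with $\mathcal N=\ker\mathcal A$. Apply Lemma 4.3.

(b) This is case (III). By Lemma 4.3, the rest state can be reached exactly when $\Pi y_0\in\ker\mathcal A$. By Lemma 2.4 and (2.9), this means that $(My_0,(0,\vartheta))=s_2(\theta_0,\vartheta)$ vanishes for every Schiffer eigenfunction $\vartheta$.

(c) Let $\vartheta$ solve (1.3) with $\|\vartheta\|=1$. Take $y_0=z=(0,\vartheta)$, and let $m_p$ bring it to rest at time $T$. Put $X(t)=(My(t),z)$ and $\sigma=\kappa k^2/s_2$. By (2.9),

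$$
\dot X+\sigma X=\sigma\gamma\,(p,\vartheta),\qquad X(0)=s_2 .
$$

Also $X(T)=0$, since $\int_\Omega\vartheta=0$. Integrating and using the energy estimate, we obtain

$$
s_2\le\sigma e^{\sigma T}|\gamma|\int_0^T\|p(t)\|\,dt\le C_T|\gamma|\big(1+\|m_p\|_{L^2((0,T)\times\omega)}\big).
$$

This is the claimed lower bound. ∎

## 5. Conclusions

In a smooth homogeneous body with isotropic elasticity, coercive effective mass and $\gamma\ne0$, one localized fluid source brings all three fields to rest in any time. Under (C), an isothermal boundary piece of positive measure removes the condition on $\gamma$ and makes the cost locally uniform in the storage matrix. For thermally insulated, nonexceptional bodies satisfying (C), the Pompeiu property is the exact criterion for this uniformity.

We do not treat the polyhedral domains or the box constraints of [18], and we do not claim that the exponent $3$ in (1.4) is sharp. At $\gamma=0$ we leave open traction boundaries, anisotropic conductivity, disconnected boundaries and insulated exceptional domains.
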